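# THE EXTENDED LINEAR COMPLEMENTARITY PROBLEM AS A SMALL LINEAR COMPLEMENTARITY PROBLEM — UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Extended Linear Complementarity Problem (ELCP) with $n$ variables, $p$ inequalities, $m$ index sets and bounded surplus variables is known to be equivalent to a Linear Complementarity Problem (LCP) of order $3p+2n+m$. Equivalence means that the solution set of the ELCP is an affine image of that of the LCP. We show, without any boundedness assumption, that the linear dependence on $m$ can be avoided. If the index sets have at most $k$ elements, then order $O(n+p+\sqrt{kpm\log m})$ suffices. For fixed $k\ge4$, order $O(n+(p^k\log p)^{1/3})$ suffices for every $m$, and for $n\ge p$ this is worst-case optimal up to a factor $O((\log p)^{1/3})$. The first bound also holds for the number of nonzero entries added to those of the constraint matrix. For that measure the exponent $1/2$ of $m$ is optimal. Both constructions use large integer coefficients.

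**Keywords:** complementarity problems, mathematical programming, extended formulations, mixed integer programming, lower bounds

## 1. INTRODUCTION

This paper is about the size of the standard Linear Complementarity Problem (LCP) that is needed to express an Extended Linear Complementarity Problem (ELCP). The ELCP was introduced by De Schutter and De Moor (1995) and has applications in max-plus algebra and hybrid systems. It consists of $p$ linear inequalities in $n$ variables and $m$ groups of these inequalities. Every group must contain an active inequality. The groups may overlap, so $m$ can be much larger than $p$.

De Schutter, Heemels and Bemporad (2002*a*, Theorem 3; see also 2002*b*) proved that an ELCP with bounded surplus variables can be rewritten as an LCP. Their LCP has order $3p+2n+m$. Basu *et al.* (2021) later proved that every finite union of polyhedra is a linear image of a set defined by linear and complementarity constraints. The mere existence of an equivalent LCP in the unbounded case follows from their work. What remains is the question of how small this LCP can be.

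We show that one does not need a constraint for every group. Suppose that each group has at most $k$ inequalities. With no boundedness assumption, we construct equivalent LCPs of the following orders:

- $O(n+p+\sqrt{kpm\log m})$, with an absolute constant;
- $O(n+(p^k\log p)^{1/3})$ for each fixed $k\ge4$, and $O(n+p\sqrt{\log p})$ for $k=3$.

For fixed $k$ there can be $\binom pk$ groups, none of them redundant. The second result therefore replaces the worst-case term $p^k$ by essentially its cube root. For $n\ge p$ we prove a worst-case lower bound $\Omega(n+p^{k/3})$ that allows arbitrary real entries in the LCP. We also prove that the square root of $m$ in the first result is optimal when size is measured by the number of nonzero entries. For the order as a function of $m$, with $k$ unrestricted, we only place the optimal exponent between $1/3$ and $1/2$.

Section 2 contains the definitions and discusses related work. Section 3 gives the constructions and Section 4 the lower bounds. Section 5 compares the reformulations.

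## 2. BACKGROUND MATERIAL

### 2.1 *The LCP*

Given $\mathbf M\in\mathbb R^{N\times N}$ and $\mathbf q\in\mathbb R^N$, the LCP of *order* $N$ asks for a vector $\mathbf z$ with

$$\mathbf w=\mathbf{Mz}+\mathbf q,\qquad \mathbf w,\mathbf z\ge\mathbf 0,\qquad \mathbf w^T\mathbf z=0. \tag{1}$$

We write $\mathrm{SOL}(\mathbf M,\mathbf q)$ for the set of all such $\mathbf z$.

### 2.2 *The ELCP*

Given $\mathbf A\in\mathbb R^{p\times n}$, $\mathbf c\in\mathbb R^p$ and nonempty *index sets* $\phi_1,\dots,\phi_m\subseteq\{1,\dots,p\}$, the ELCP asks for a vector $\mathbf x\in\mathbb R^n$ with

$$\mathbf{Ax}\ge\mathbf c,\qquad f(\mathbf{Ax}-\mathbf c)=0,\qquad\text{where } f(\mathbf s)=\sum_{j=1}^m\prod_{i\in\phi_j}s_i. \tag{2}$$

The components of $\mathbf s=\mathbf{Ax}-\mathbf c$ are the *surplus variables*. Throughout, $k\le p$ is an upper bound on the cardinalities $\#\phi_j$. Logarithms have base 2, and $\mathrm{nz}(\mathbf A)$ is the number of nonzero entries of $\mathbf A$.

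*Remark 1.* The usual definition also allows equations $\mathbf{Bx}=\mathbf d$. If they are inconsistent, there is no solution. Otherwise an affine parametrization of their solution set leads to the form (2) without increasing $n$, $p$, $m$ or $k$. So our bounds on the order hold with equations as well. Counts of nonzero entries always refer to the form (2).

### 2.3 *Equivalent LCPs*

An *equivalent LCP* for (2) is a quadruple $(\mathbf M,\mathbf q,\mathbf L,\mathbf x_0)$ such that the solution set of (2) equals

$$\{\mathbf{Lz}+\mathbf x_0\mid \mathbf z\in\mathrm{SOL}(\mathbf M,\mathbf q)\}. \tag{3}$$

Its number of nonzero entries is counted over all four arrays. The reformulation of De Schutter *et al.* (2002*a*) is of this kind.

### 2.4 *Related work and origin of the techniques*

The passage from a mixed integer linear feasibility problem (MILFP) to an LCP is taken from De Schutter *et al.* (2002*a*). The linearization of products with a binary factor is classical (Glover, 1975).

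Huchette and Vielma (2019) study small mixed integer formulations of closely related disjunctive constraints. Anthony *et al.* (2017) reduce binary polynomials of fixed degree $k$ in $p$ variables to quadratic ones, using roughly $p^{k/2}$ auxiliary variables. Theorem 6 below reaches the exponent $k/3$ for the condition $f=0$.

Storing data in the bits of a few large coefficients is a known technique for neural networks (Bartlett *et al.*, 2019; Vardi *et al.*, 2022). There it retrieves one stored item, whereas we have to verify all $m$ stored conditions at once.

The summation over batches in Theorem 4 is inspired by Merlin–Arthur protocols (Aaronson and Wigderson, 2009; Williams, 2016). The assignment with two choices in that proof comes from cuckoo hashing (Pagh and Rodler, 2004). Theorem 6 uses Kronecker substitution.

The lower bounds follow the sign-pattern method of Warren (1968) and Goldberg and Jerrum (1995). Hrubeš and Talebanfard (2023) obtained a related cube-root lower bound for polytopes that separate subsets of the Boolean cube.

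## 3. FROM THE ELCP TO A SMALL LCP

Put $\mathbf L_0=[\,\mathbf I\ \ {-\mathbf 1}\,]\in\mathbb R^{n\times(n+1)}$, where $\mathbf 1$ is the vector of ones. Every $\mathbf x\in\mathbb R^n$ equals $\mathbf L_0\boldsymbol\xi$ for some $\boldsymbol\xi\ge\mathbf0$. We begin with an elementary reformulation that is adequate for small $m$.

**Lemma 2.** Every ELCP (2) has an equivalent LCP of order $n+p+m+1$ with $\mathrm{nz}(\mathbf A)+O(n+p+km)$ nonzero entries.

**PROOF.** Let $\mathbf S\in\{0,1\}^{m\times p}$ be the incidence matrix of the index sets. Consider the LCP with

$$\mathbf z=\begin{bmatrix}\boldsymbol\xi\\ \mathbf y\\ \mathbf v\end{bmatrix},\qquad \mathbf w=\begin{bmatrix}\mathbf 0\\ \mathbf{AL}_0\boldsymbol\xi-\mathbf c\\ \mathbf{Sy}-\mathbf 1\end{bmatrix},\qquad \mathbf x=\mathbf L_0\boldsymbol\xi .$$

In a solution we have $\mathbf s\ge\mathbf0$, and each $\phi_j$ contains an $i$ with $y_i>0$, so that $s_i=0$. Hence $\mathbf x$ solves (2).

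Conversely, let $\mathbf x$ solve (2). Take $\mathbf v=\mathbf0$, and take $y_i=1$ if $s_i=0$ and $y_i=0$ otherwise. This gives a solution of the LCP. $\square$

To reduce the dependence on $m$, we replace the list of index sets by a short computation with large integers.

A *program* with input $\boldsymbol\delta\in\{0,1\}^p$ is a sequence of *registers* $r_0=1,r_1,\dots,r_\lambda$. Each $r_j$ with $j\ge1$ is defined by one of two kinds of step:

- a *product step* $r_j=\delta_i r_h$, where $h<j$;
- a *linear step* $r_j=\sum_{h<j}\theta_{jh}r_h$, where the $\theta_{jh}$ are nonnegative integer constants.

The *output* is $r_\lambda$ and the *length* is $\lambda$. The *weight* is $\lambda$ plus the number of nonzero constants $\theta_{jh}$.

We will often multiply a register by an affine function of $d$ input variables with nonnegative integer coefficients. This takes $d$ product steps and one linear step, so it adds $O(d+1)$ to the weight.

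**Lemma 3.** Consider a program of length $\lambda$ and weight $\omega$ with output $Y(\boldsymbol\delta)$, and integers $\gamma_1,\dots,\gamma_\tau$. Suppose that for all $\boldsymbol\delta\in\{0,1\}^p$,

$$f(\boldsymbol\delta)=0\iff Y(\boldsymbol\delta)=\sum_{j=1}^{\tau}\gamma_j\beta_j\ \text{ for some }\boldsymbol\beta\in\{0,1\}^\tau. \tag{4}$$

Then (2) has an equivalent LCP of order $O(n+p+\lambda+\tau)$ with $\mathrm{nz}(\mathbf A)+O(n+p+\omega+\tau)$ nonzero entries.

**PROOF.** We first express (4) as an MILFP, and then couple it to the surplus variables.

Regard $r_1,\dots,r_\lambda$ as nonnegative real unknowns. Write each linear step as an equation. For a product step $r_j=\delta_ir_h$, let $U_h$ be the value of register $h$ on the input $\mathbf 1$. By monotonicity, $U_h$ bounds this register on every input. Impose

$$r_j\le r_h,\qquad r_j\le U_h\delta_i,\qquad r_j\ge r_h-U_h(1-\delta_i).$$

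By induction on $j$, for every binary $\boldsymbol\delta$ the true register values are the unique nonnegative solution of these constraints. Add the equation $r_\lambda=\sum_j\gamma_j\beta_j$, and write each equation as two inequalities. With $\mathbf u=(\boldsymbol\delta,\boldsymbol\beta)$ we obtain a system

$$\mathbf G_1\mathbf u+\mathbf G_2\mathbf r+\mathbf g\ge\mathbf0,\qquad \mathbf u\in\{0,1\}^{p+\tau},\qquad \mathbf r\ge\mathbf0. \tag{5}$$

The first block has at most $3\lambda+2$ rows and $O(\omega+\tau)$ nonzero coefficients. By (4), a binary vector $\boldsymbol\delta$ extends to a solution of (5) if and only if $f(\boldsymbol\delta)=0$.

Now consider the LCP

$$\mathbf z=\begin{bmatrix}\boldsymbol\xi\\ \mathbf y\\ \mathbf u\\ \mathbf r\\ \mathbf v\\ \mathbf v'\end{bmatrix},\qquad
\mathbf w=\begin{bmatrix}\mathbf0\\ \mathbf{AL}_0\boldsymbol\xi-\mathbf c\\ \mathbf 1-\mathbf u\\ \mathbf0\\ \mathbf y+\boldsymbol\delta-\mathbf1\\ \mathbf G_1\mathbf u+\mathbf G_2\mathbf r+\mathbf g\end{bmatrix},\qquad \mathbf x=\mathbf L_0\boldsymbol\xi. \tag{6}$$

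It has the stated order and number of nonzero entries.

In a solution of (6), the third block makes $\mathbf u$ binary. So (5) holds, and each $\phi_j$ contains an $i$ with $\delta_i=0$. For this $i$ the fifth block gives $y_i\ge1$. The second block then gives $s_i=0$, as well as $\mathbf s\ge\mathbf0$. Thus $\mathbf x$ solves (2).

Conversely, let $\mathbf x$ solve (2). Put $\delta_i=1$ if $s_i>0$ and $\delta_i=0$ otherwise. Then $f(\boldsymbol\delta)=0$, so $\boldsymbol\delta$ extends to a solution of (5). Taking $\mathbf y=\mathbf1-\boldsymbol\delta$, $\mathbf v=\mathbf0$ and $\mathbf v'=\mathbf0$ gives a solution of (6) that is mapped to $\mathbf x$. $\square$

The constants $U_h$ bound registers only. No bound on the surplus variables has been used.

**Theorem 4.** Every ELCP (2) with $m\ge2$ index sets of at most $k$ elements has an equivalent LCP of order

$$O\big(n+p+\sqrt{kpm\log m}\,\big)$$

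with $\mathrm{nz}(\mathbf A)+O(n+p+\sqrt{kpm\log m})$ nonzero entries. The implied constants are absolute.

**PROOF.** Put $\Gamma=\sqrt{kpm\log m}$. If $km\le p\log m$, then $km\le\Gamma$ and Lemma 2 suffices. So assume that $km>p\log m$, and put $D=\lceil pm/\Gamma\rceil$. Since $k\le p$, we have

$$p\le p\log m\le\Gamma,\qquad D\le m,\qquad pm/D\le\Gamma,\qquad kD\log m\le2\Gamma. \tag{7}$$

We will divide the index sets into batches of at most $D$ sets, treat each position in a batch modulo its own prime, and check all batches by one divisibility condition. There are four steps.

(1) *Batches.* Take $K=24k$ slots. An *assignment* gives each $i\in\{1,\dots,p\}$ two slots, possibly equal. Call an index set *matchable* if its elements can be matched to distinct slots, each element to one of its own two.

Choose all $2p$ slots independently and uniformly. If a given index set is not matchable, then by Hall's theorem it has $t\ge1$ elements whose slots all lie in some set of $t$ slots. The probability of this is at most

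$$\sum_{t=1}^k\binom kt\binom Kt\Big(\frac tK\Big)^{2t}\le\sum_{t\ge1}\Big(\frac{e^2k}{K}\Big)^t<0.45 .$$

Hence, for any collection of index sets, some assignment makes at least half of them matchable. Remove the matchable sets and repeat with a new assignment. This splits the index sets into at most $\log m+1$ classes.

Cut each class into nonempty batches of at most $D$ sets, using as few batches as possible. The total number $J$ of batches satisfies $J\le m$ and $J\le m/D+\log m+1$. By (7),

$$pJ\le3\Gamma. \tag{8}$$

Each batch keeps the assignment of its class, and we fix a matching for each of its sets. For a batch $a$ and a slot $\sigma$, let $I_{a\sigma}$ be the set of indices that have $\sigma$ as one of their slots. Then

$$\sum_{\sigma=1}^K\#I_{a\sigma}\le2p. \tag{9}$$

(2) *Residues.* Let $\pi_1,\dots,\pi_D$ be the $D$ smallest primes exceeding $m$, and let $Q$ be their product. They are among the first $2m$ primes, so they are $O(m\log m)$ by Chebyshev's estimate. Hence $\log Q=O(D\log m)$.

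For a batch $a$, a slot $\sigma$ and a position $l\in\{1,\dots,D\}$, define

$$F_{a\sigma l}(\boldsymbol\delta)=\begin{cases}0&\text{if batch $a$ has fewer than $l$ sets,}\\ \delta_i&\text{if element $i$ of its $l$th set is matched to $\sigma$,}\\ 1&\text{otherwise.}\end{cases}$$

If the $l$th set of batch $a$ is $\phi$, then $\prod_\sigma F_{a\sigma l}(\boldsymbol\delta)=\prod_{i\in\phi}\delta_i$.

Apply the Chinese remainder theorem to each coefficient. It yields an affine function $F_{a\sigma}$ of the variables $\delta_i$ with $i\in I_{a\sigma}$, with coefficients in $\{0,\dots,Q-1\}$, such that

$$F_{a\sigma}(\boldsymbol\delta)\equiv F_{a\sigma l}(\boldsymbol\delta)\pmod{\pi_l}\qquad\text{for }l=1,\dots,D.$$

(3) *The divisibility condition.* Define

$$Y(\boldsymbol\delta)=\sum_{a=1}^J\prod_{\sigma=1}^KF_{a\sigma}(\boldsymbol\delta).$$

Let $\nu_l$ be the number of batches that have an $l$th set $\phi$ with $\prod_{i\in\phi}\delta_i=1$. Then $Y(\boldsymbol\delta)\equiv\nu_l\pmod{\pi_l}$. Since $0\le\nu_l\le m<\pi_l$, the prime $\pi_l$ divides $Y(\boldsymbol\delta)$ if and only if $\nu_l=0$. Moreover, $f(\boldsymbol\delta)=\sum_l\nu_l$. Therefore

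$$f(\boldsymbol\delta)=0\iff Q\text{ divides }Y(\boldsymbol\delta). \tag{10}$$

(4) *Size.* By (9), the product for one batch can be computed, one factor at a time, with weight $O(p+K)=O(p)$. By (8), $Y$ is the output of a program of weight $O(\Gamma)$, and hence of length $O(\Gamma)$.

We also have $0\le F_{a\sigma}\le(1+\#I_{a\sigma})Q\le2^{\#I_{a\sigma}}Q$. So (9) gives $0\le Y\le m\,4^pQ^K$. Let $\tau$ be the number of binary digits of this bound. By (7),

$$\tau=O(\log m+p+kD\log m)=O(\Gamma).$$

With $\gamma_j=2^{j-1}Q$ for $j=1,\dots,\tau$, statement (10) becomes (4). Lemma 3 completes the proof. $\square$

For fixed $k$ and large $m$ we can do better by using dense linear steps. Append trivial inequalities $0\ge0$ so that $p\ge2$ is a power of two. This at most doubles $p$. For the rest of this section, number the inequalities from $0$ to $p-1$.

Identify a tuple $(i_0,\dots,i_{\kappa-1})$ of indices with the integer $\iota=\sum_ji_jp^j$. Put $\mu_\kappa(\iota)=\delta_{i_0}\cdots\delta_{i_{\kappa-1}}$, with $\mu_0(0)=1$.

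**Lemma 5.** Fix $\kappa\ge1$. Let $R$ and $E$ be powers of two with $RE=p^\kappa$, and define

$$Z_a(t)=\sum_{c=0}^{E-1}\mu_\kappa(aE+c)\,t^c\qquad\text{for }a=0,\dots,R-1.$$

For any positive integer constant $t$, each of the following can be done by steps of total weight $O(p+R)$, where the implied constant depends only on $\kappa$:

(a) computing all of $Z_0(t),\dots,Z_{R-1}(t)$;

(b) computing $\sum_aZ_a(t)X_a$ from given registers $X_0,\dots,X_{R-1}$.

**PROOF.** Write $E=p^hV$, where $0\le h\le\kappa-1$ and $V$ divides $p$. Write $a=\alpha(p/V)+v$ with $0\le v<p/V$. Then $aE=\alpha p^{h+1}+vVp^h$. Reading off the digits of $aE+c$ in base $p$ gives

$$Z_a(t)=\mu_{\kappa-h-1}(\alpha)\;P_v\;\prod_{j=0}^{h-1}\Big(\sum_{i=0}^{p-1}\delta_it^{ip^j}\Big),\qquad P_v=\sum_{i=0}^{V-1}\delta_{vV+i}\,t^{ip^h}.$$

The $p/V$ linear forms $P_v$ have $p$ terms in total.

For (a), compute the product over $j$, with weight $O(p)$. Multiply it by each $P_v$ separately, with total weight $O(p)$. Each $Z_a(t)$ then needs fewer than $\kappa$ further product steps.

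For (b), reverse this order. Multiply each $X_a$ by $\mu_{\kappa-h-1}(\alpha)$ and add the results that have the same $v$, with weight $O(R)$. Multiply the $v$th sum by $P_v$ and add over $v$, with weight $O(p)$. Finally multiply by the $h$ remaining factors, with weight $O(p)$. $\square$

**Theorem 6.** Fix $k\ge2$. Every ELCP (2) whose index sets have at most $k$ elements has an equivalent LCP of order

$$O(n+p)\ \text{ if }k=2,\qquad O\big(n+p\sqrt{\log p}\big)\ \text{ if }k=3,\qquad O\big(n+(p^k\log p)^{1/3}\big)\ \text{ if }k\ge4.$$

It also has an equivalent LCP, in general a different one, with $\mathrm{nz}(\mathbf A)+O(n+(p^k\log p)^{1/2})$ nonzero entries. The implied constants depend only on $k$.

**PROOF.** We express the condition $f(\boldsymbol\delta)=0$ through one coefficient of a polynomial, read this coefficient as a digit of an integer, and then choose the parameters.

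(1) *The polynomial.* Put $\kappa_1=\lfloor k/2\rfloor$ and $\kappa_2=\lceil k/2\rceil$. For a $\kappa_1$-tuple $\iota_1$ and a $\kappa_2$-tuple $\iota_2$, let $T(\iota_1,\iota_2)=1$ if the set of all their entries is one of the $\phi_j$. Let $T(\iota_1,\iota_2)=0$ otherwise. Entries may repeat, so every $\phi_j$ arises in this way. Hence, for binary $\boldsymbol\delta$, we have $f(\boldsymbol\delta)=0$ if and only if

$$\tilde f(\boldsymbol\delta):=\sum_{\iota_1,\iota_2}T(\iota_1,\iota_2)\,\mu_{\kappa_1}(\iota_1)\,\mu_{\kappa_2}(\iota_2)=0.$$

For $i=1,2$, let $R_i\le p^{\kappa_i}$ be a power of two, and put $E_i=p^{\kappa_i}/R_i$. Put $D=E_1E_2$. Let $Z_a$ and $Z'_b$ be the polynomials of Lemma 5 for $(\kappa_1,R_1)$ and $(\kappa_2,R_2)$, respectively. Define

$$T_{ab}(t)=\sum_{c=0}^{E_1-1}\sum_{d=0}^{E_2-1}T(aE_1+c,\,bE_2+d)\;t^{D-1-c-E_1d},$$

$$Y(t)=\sum_{b=0}^{R_2-1}Z'_b(t^{E_1})\sum_{a=0}^{R_1-1}T_{ab}(t)\,Z_a(t). \tag{11}$$

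We have

$$Z_a(t)\,Z'_b(t^{E_1})=\sum_{c,d}\mu_{\kappa_1}(aE_1+c)\,\mu_{\kappa_2}(bE_2+d)\;t^{c+E_1d},$$

and the exponent $c+E_1d$ takes each value in $\{0,\dots,D-1\}$ exactly once. So the coefficient of $t^{D-1}$ in $Y(t)$ is $\tilde f(\boldsymbol\delta)$.

Furthermore, $Y$ is a sum of $R_1R_2$ products of two polynomials, each of degree less than $D$ and with coefficients in $\{0,1\}$. Thus $Y$ has degree at most $2D-2$, and its coefficients are integers between $0$ and $R_1R_2D=p^k$.

(2) *The integer.* Put $\rho=k\log p+1$ and $t=2^\rho=2p^k$. The coefficients of $Y$ are then the digits of the integer $Y(t)$ in base $t$. Consequently (4) holds for the output $Y(t)$ if the $\gamma_j$ are the powers

$$2^i\quad\text{with}\quad 0\le i<(D-1)\rho\quad\text{or}\quad D\rho\le i<(2D-1)\rho.$$

Their number is

$$\tau=O\Big(\frac{p^k\log p}{R_1R_2}\Big). \tag{12}$$

To compute $Y(t)$, first compute all $Z_a(t)$ by Lemma 5(a). The numbers $T_{ab}(t)$ do not depend on $\boldsymbol\delta$, so each inner sum in (11) is a single linear step with at most $R_1$ terms. Then apply Lemma 5(b) with the constant $t^{E_1}$. The resulting program has

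$$\lambda=O(p+R_1+R_2),\qquad \omega=O(p+R_1R_2). \tag{13}$$

(3) *The parameters.* We apply Lemma 3 with (12) and (13). All values below are rounded down to powers of two.

- For $k=2$, take $R_1=R_2=p$.
- For $k=3$, take $R_1=p$ and $R_2=p\sqrt{\log p}\le p^2$.
- For $k\ge4$, take $R_1=R_2=(p^k\log p)^{1/3}$. This is admissible because it is at most $p^{(k+1)/3}\le p^{\lfloor k/2\rfloor}$.

These choices give the three bounds on the order.

Finally, every power of two up to $p^k$ is a product of admissible values $R_1$ and $R_2$. Taking $R_1R_2=(p^k\log p)^{1/2}$ gives the bound on the number of nonzero entries. $\square$

## 4. LOWER BOUNDS

The entries of an equivalent LCP may be arbitrary real numbers, so we cannot simply count LCPs. We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995):

> If $s\ge W$, then $s$ real polynomials of degree at most $d$ in $W$ variables attain at most $(8eds/W)^W$ sign vectors in $\{-,0,+\}^s$.

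For an LCP of order $N$ with an affine map to $\mathbb R^p$, the arrays $\mathbf M,\mathbf q,\mathbf L,\mathbf x_0$ have $(N+p)(N+1)$ entries in total.

**Lemma 7.** Fix $W\ge1$ of these positions. Let their entries range over $\mathbb R$, and let all other entries be zero. Then the intersection of the set (3) with $\{0,1\}^p$ takes at most $2^{W(3N+2p+5)}$ different values.

**PROOF.** Fix $\mathbf x\in\{0,1\}^p$. Consider the $2N+p$ affine functions of $\mathbf z$ given by the components of

$$\mathbf z,\qquad \mathbf{Mz}+\mathbf q,\qquad \mathbf{Lz}+\mathbf x_0-\mathbf x. \tag{14}$$

Call $\mathbf z$ a *witness* if it solves the LCP and is mapped to $\mathbf x$. The signs of the functions (14) at $\mathbf z$ determine whether $\mathbf z$ is a witness.

Suppose that a witness exists. Require every function that vanishes at this witness to be zero, and all the others to be nonnegative. This defines a nonempty polyhedron that consists of witnesses. It lies in the nonnegative orthant, so it has a vertex. Therefore $\mathbf x$ belongs to (3) if and only if there is a set $I$ of $N$ functions from (14), with independent linear parts, whose common zero $\mathbf z_I$ is a witness.

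For a set $I$ of $N$ functions, let $\Delta_I$ be the determinant of their linear parts. For a set $I'$ of $N+1$ functions, let $\Delta_{I'}$ be the determinant of their linear parts augmented by their constant terms. If $\Delta_I\ne0$ and $j\notin I$, then by the Schur complement formula the value of function $j$ at $\mathbf z_I$ is $\pm\Delta_{I\cup\{j\}}/\Delta_I$. The sign in front depends only on $I$ and $j$. So the signs of at most $2^{2N+p}$ determinants decide whether $\mathbf x$ belongs to (3).

Over all $\mathbf x\in\{0,1\}^p$ this gives at most $s=4^{N+p}$ polynomials of degree at most $N+1$ in the $W$ free entries. Repeating polynomials if necessary, we may assume that there are exactly $s$. Since $W\le(N+p)(N+1)\le s$, the number of sign vectors is at most

$$\big(8e(N+1)4^{N+p}\big)^W\le2^{W(3N+2p+5)}.\qquad\square$$

**Theorem 8.** Let $2\le k\le p$ and $1\le m\le C=\binom pk$, and put $H=\log\sum_{j=0}^m\binom Cj$. Consider all ELCPs

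$$\mathbf x\in\mathbb R^p,\qquad \mathbf x\ge\mathbf0,\qquad f(\mathbf x)=0 \tag{15}$$

with at most $m$ index sets, each of cardinality $k$.

(a) For one of them, every equivalent LCP has order at least $\max(p,\,H^{1/3}/3)$.

(b) For one of them, every equivalent LCP has at least $\max(p,\,H^{1/2}/5)$ nonzero entries.

Both statements remain true if the feasible set is made bounded by adding the inequality $\mathbf 1^T\mathbf x\le p$.

**PROOF.** We only use the binary solutions of (15), which the additional inequality does not affect. The incidence vector of a set of $k$ indices solves (15) if and only if that set is not an index set. So the $2^H$ possible families of index sets have different sets of binary solutions.

Since $k\ge2$, the origin and all unit vectors are solutions. Hence $\mathbf L$ has rank $p$ in every equivalent LCP. In particular, both the order and the number of nonzero entries are at least $p$.

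An index whose row and column of $\mathbf M$, entry of $\mathbf q$ and column of $\mathbf L$ are all zero will be called *idle*. Adding or deleting idle indices does not change the set (3).

(a) Suppose that all these problems have equivalent LCPs of order at most $N$. Then $N\ge p\ge2$. By adding idle indices we may assume that all orders equal $N$. Lemma 7, with all positions free, gives

$$H\le(N+p)(N+1)(3N+2p+5)\le 2N\cdot\tfrac32N\cdot\tfrac{15}2N<27N^3.$$

(b) Suppose that all these problems have equivalent LCPs with at most $W$ nonzero entries. Then $W\ge p\ge2$. At most $2W$ indices are not idle, so we may assume that all orders equal $N=2W$.

The nonzero entries lie in some set of $W$ positions. There are at most $((N+p)(N+1))^W\le2^{W(2N+2p)}$ such sets. Applying Lemma 7 to each of them gives

$$H\le W(5N+4p+5)=W(10W+4p+5)<25W^2.\qquad\square$$

## 5. COMPARISON OF THE REFORMULATIONS

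**Corollary 9.**

(a) Fix $k\ge2$ and let $n\ge p\ge k$. Some ELCP with $n$ variables, $p$ inequalities and index sets of $k$ elements requires order $\Omega(n+p^{k/3})$. So the order in Theorem 6 is worst-case optimal up to a factor $O(1)$ for $k=2$, $O((\log p)^{1/2})$ for $k=3$, and $O((\log p)^{1/3})$ for $k\ge4$. For the problems (15), its number of nonzero entries is worst-case optimal up to a factor $O((\log p)^{1/2})$.

(b) Let $2\le k\le p/2$ and $2\le m\le\binom pk^{1/2}$. Some problem (15) with at most $m$ index sets requires $\Omega(p+\sqrt{km})$ nonzero entries. So for these problems the number of nonzero entries in Theorem 4 is worst-case optimal up to a factor $O(\sqrt{p\log m})$. In particular, it cannot be replaced by $p^{O(1)}m^{1/2-\varepsilon}$ for any $\varepsilon>0$.

**PROOF.** (a) Apply Theorem 8 with $m=C$, so that $H=C\ge(p/k)^k$. This gives the lower bounds $\Omega(p^{k/3})$ on the order and $\Omega(p^{k/2})$ on the number of nonzero entries.

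Now add $n-p$ free variables. An equivalent LCP for the enlarged problem yields one of the same order for (15), by deleting rows of $\mathbf L$ and $\mathbf x_0$. Its order is also at least $n$, because the enlarged solution set has affine hull $\mathbb R^n$.

(b) Here $C\ge2^k$, so $H\ge m\log(C/m)\ge km/2$, and Theorem 8(b) applies. For the last statement, take $k=\lfloor p/2\rfloor$ and $m=\lfloor2^{k/2}\rfloor$, and let $p$ grow. $\square$

The bounds on the order are collected below.

| Result | Assumptions | Order |
|---|---|---|
| De Schutter *et al.* (2002*a*) | bounded surplus variables | $3p+2n+m$ |
| Lemma 2 | none | $n+p+m+1$ |
| Theorem 4 | $m\ge2$ | $O(n+p+\sqrt{kpm\log m})$ |
| Theorem 6 | $k=3$ | $O(n+p\sqrt{\log p})$ |
| Theorem 6 | fixed $k\ge4$ | $O(n+p^{k/3}(\log p)^{1/3})$ |
| Corollary 9 | fixed $k\ge2$, $n\ge p$, worst case | $\Omega(n+p^{k/3})$ |

The term $\sqrt{kpm\log m}$ is smaller than $m$ as soon as $m/\log m>kp$. For example, with $k$ fixed, $n\le p$ and $m=p^2$, Theorem 4 lowers the order from $\Theta(p^2)$ to $O(p^{3/2}\sqrt{\log p})$.

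If $m=O(p)$, our gain is only a constant factor. This is the case for the max-plus matrix factorization benchmark of De Schutter *et al.* (2002*a*), where $n=4\ell$, $p=2\ell^2+8\ell$ and $m=\ell^2$. There Lemma 2 lowers the order from $7\ell^2+32\ell$ to $3\ell^2+12\ell+1$.

*Remark 10.* Suppose that the surplus variables have upper bounds $d_i$. Then (5), together with $0\le(\mathbf{Ax}-\mathbf c)_i\le d_i\delta_i$, is an MILFP whose solutions project onto those of the ELCP. Its numbers of variables and inequalities obey the bounds on the order in Theorems 4 and 6. So the intermediate MILFP of De Schutter *et al.* can be shortened in the same way.

*Remark 11.* Theorems 4 and 6 use very large integers, and we do not claim that they speed up floating-point solvers. For integer data, large entries are unavoidable at the order of Theorem 6.

Indeed, suppose that all $2^C$ problems (15) have equivalent LCPs of order at most $N$ with integer entries of absolute value less than $2^b$. After adding idle indices, there are at most $2^{(b+1)(N+p)(N+1)}$ such LCPs. Since $N\ge p\ge2$, we get $b+1\ge C/(3N^2)$. For fixed $k\ge4$ and $N=O((p^k\log p)^{1/3})$, this forces $b=\Omega(p^{k/3}/(\log p)^{2/3})$.

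## 6. CONCLUSIONS AND OPEN PROBLEMS

Every ELCP, bounded or not, has an equivalent LCP of order $O(n+p+\sqrt{kpm\log m})$. For index sets of at most $k$ elements, with $k\ge3$ fixed and $n\ge p$, we have determined the worst-case order up to a fractional power of $\log p$: it is $n+p^{k/3}$. For the number of nonzero entries, the optimal exponent of $m$ is $1/2$ when polynomial factors in $n$ and $p$ are ignored.

Two questions remain open. The first is whether the logarithmic factors in Theorem 6 are needed. The second concerns the order when $k$ is unrestricted. Up to polynomial factors in $n$ and $p$, its worst case lies between $m^{1/3}$ and $m^{1/2}$, and we do not know the true exponent.

## 7. REFERENCES

Aaronson, S. and A. Wigderson (2009). Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory* **1**(1), Article 2.

Anthony, M., E. Boros, Y. Crama and A. Gruber (2017). Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming* **162**, 115–144.

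Bartlett, P.L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* **20**. arXiv:1703.02930.

Basu, A., C.T. Ryan and S. Sankaranarayanan (2021). Mixed-integer bilevel representability. *Mathematical Programming* **185**, 163–197. arXiv:1808.03865.

De Schutter, B. and B. De Moor (1995). The extended linear complementarity problem. *Mathematical Programming* **71**(3), 289–325.

De Schutter, B., W.P.M.H. Heemels and A. Bemporad (2002*a*). Max-plus-algebraic problems and the extended linear complementarity problem — algorithmic aspects. In: *Proceedings of the 15th IFAC World Congress*. Barcelona, Spain.

De Schutter, B., W.P.M.H. Heemels and A. Bemporad (2002*b*). On the equivalence of linear complementarity problems. *Operations Research Letters* **30**(4), 211–222.

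Glover, F. (1975). Improved linear integer programming formulations of nonlinear integer problems. *Management Science* **22**(4), 455–460.

Goldberg, P.W. and M.R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**, 131–148.

Hrubeš, P. and N. Talebanfard (2023). On the extension complexity of polytopes separating subsets of the Boolean cube. *Discrete & Computational Geometry* **70**, 268–278.

Huchette, J. and J.P. Vielma (2019). A combinatorial approach for small and strong formulations of disjunctive constraints. *Mathematics of Operations Research* **44**(3), 793–820. arXiv:1607.04803.

Pagh, R. and F.F. Rodler (2004). Cuckoo hashing. *Journal of Algorithms* **51**(2), 122–144.

Vardi, G., G. Yehudai and O. Shamir (2022). On the optimal memorization power of ReLU neural networks. In: *International Conference on Learning Representations*. arXiv:2110.03187.

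Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133**, 167–178.

Williams, R. (2016). Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. In: *Proceedings of the 31st Conference on Computational Complexity*.
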